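\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\title{Learning dependence among rare species in infinite joint species distribution models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Most species in a biodiversity survey are rare, and most pairs of rare species are never found together. This article determines how much can be learned about the dependence between such species in the infinite multivariate probit model of Stolf and Dunson. We assume bounded covariates, a truncation level at least as large as the sample size $n$, and species coefficients drawn independently of the correlation matrix. That matrix is arbitrary, except that its off-diagonal entries are bounded away from $\pm1$. Taken alone, the records of the rare species are asymptotically uninformative. From the complete data, however, their correlations can be estimated consistently in mean square, even among species recorded only once. Up to powers of $\log\log n$, the minimax root mean square error among these singletons is $(\log n)^{-1/4}$. It is $(\log n)^{-1/2}$ for the positive parts of their correlations, and also for the matrix of all observed species. Under a fixed block structure, every observed species can be assigned to its community with probability tending to one. The upper bounds rest on a dimension-free inequality that recovers inner products from their positive parts.
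\end{abstract}

\section{Introduction}

Joint species distribution models are used to study how species respond to their environment and which of them tend to occur together. The data form a binary matrix $Y$, whose entry $y_{ij}$ records whether sample $i$ contains species $j$. In surveys based on DNA barcoding, most columns of $Y$ are nearly empty. Of the 254,312 arthropod taxa in the Madagascar data analysed by \citet{mauri}, 211,187 occur in at most two samples. Such species are often removed before the analysis.

\citet{stolf} proposed a model, called \texttt{TRACE}, that retains them. It is a multivariate probit model \citep{chib},
\begin{equation}\label{eq:model}
y_{ij}=\one(\alpha_j+x_i^\top\beta_j+\varepsilon_{ij}>0),\qquad \varepsilon_i\sim N_p(0,\Sigma),
\end{equation}
for samples $i=1,\dots,n$ and species $j=1,\dots,p$. The distribution of the intercepts is scaled so that the number of species in a sample stays finite as $p\to\infty$, as in the Indian buffet process \citep{griffiths}. One purpose of the model is to bring rare species into the study of the correlation matrix $\Sigma=(\sigma_{jk})$. Its authors derive properties of the prior. They leave the growing correlation matrix as a subject for further work, and suggest factor and block models. A more basic question is whether the data say anything about these correlations. Two species that have each been seen once, in different samples, seem to offer no evidence of association.

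Existing theory does not reach this setting. \citet{chakraborty} justify the pairwise posterior approximation used to fit \texttt{TRACE}, but assume bounded linear predictors, so that every species occurs in a positive fraction of the samples. The consistency results of \citet{chen} and \citet{mauri} assume a fixed number of latent factors and bounded coefficients, and exploit the large number of presences in each sample. In \texttt{TRACE} the expected number of presences per sample is bounded, and most observed species have intercepts near $-(2\log n)^{1/2}$. The closest idea to ours is the common to rare transfer learning of \citet{coral}, who learn a latent factor model from common species and use it to inform models for rare ones. To our knowledge, no method has been shown to estimate correlations between singletons consistently.

The focus of this article is on that problem, without any assumption of low rank or sparsity. We first show that the records of all but a vanishing fraction of the observed species are, by themselves, asymptotically uninformative about $\Sigma$. We then show that the complete data determine $\Sigma$ in mean square, even among singletons, and find the minimax rates up to iterated logarithms. The results require bounded covariates, $p\ge n$, and correlations bounded away from $\pm1$.

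The information lies in the company a species keeps. Species $j$ is present when $\varepsilon_{ij}$ exceeds a threshold $t$. If $t$ is large, then $\varepsilon_{il}=\sigma_{jl}t+O_p(1)$ in that sample, a relation familiar from the study of conditional extremes \citep{heffernan}. A commoner species $l$ with threshold $\xi t$ is therefore present roughly when $\sigma_{jl}>\xi$. Since \texttt{TRACE} supplies many species at each level of rarity, one sample answers many such questions. Two obstacles remain. The commoner species are mostly rare too, and their own correlations are unknown. Moreover, only values $\xi\ge0$ are available, so negative correlations are not seen directly. We handle the first by fitting species in order of rarity, and the second by an inequality that uses only positive semidefiniteness.

\section{Inference on the correlation matrix}

\subsection{Model specification}

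We use \eqref{eq:model} with the \texttt{TRACE} distributions
\[
\alpha_j\sim N(\mu_p,\tau_p^2),\quad \beta_j\sim N_q(\nu,\Psi),\quad
\mu_p=(1+\tau_p^2)^{1/2}\Phi^{-1}\Big(\frac{\gamma}{\gamma+p}\Big),\quad \tau_p^2=2\log p .
\]
All the $\alpha_j$, $\beta_j$ and $\varepsilon_i$ are independent. The following assumptions hold throughout.
\begin{enumerate}
\item The quantities $\gamma>0$, $q$, $\nu$, $\Psi$ and $\rho\in(0,1)$ are fixed.
\item The covariates are nonrandom with $\|x_i\|\le1$, and $p\ge n$.
\item The matrix $\Sigma$ is nonrandom and belongs to the set $\mathcal C_p$ of correlation matrices with $|\sigma_{jk}|\le\rho$ for $j\ne k$.
\end{enumerate}
Probabilities include the randomness of the coefficients $(\alpha_j,\beta_j)$. Positive constants $c$ and $C$ depend only on the fixed quantities and may change between occurrences. All statements are for $n$ larger than such a constant. An event holds \emph{with high probability} if its probability is at least $1-C/\log n$. In particular, the bounds are uniform as $p\to\infty$.

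Let $n_{+j}=\sum_i y_{ij}$. The observed species are $O=\{j:n_{+j}\ge1\}$ and the singletons are $S_1=\{j:n_{+j}=1\}$. Put $\bar\Phi=1-\Phi$ and define $u$ by $\bar\Phi(u)=1/n$, so that $u\sim(2\log n)^{1/2}$. We will see that $|O|$ is of order $e^u$ and $|S_1|$ is of order $e^u/u$. The error of an estimator on a set $S$ is
\[
L_S=\frac1{|S|}\Big\{\sum_{j,k\in S,\ j\ne k}(\hat\sigma_{jk}-\sigma_{jk})^2\Big\}^{1/2},
\]
with $L_\emptyset=0$. We write $z_+=\max(z,0)$, and $L_S^+$ for the same error computed from $(\hat\sigma_{jk})_+$ and $(\sigma_{jk})_+$. The minimax risk for a loss $L$ is
\[
\mathcal R(L)=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal C_p}\{E(L^2)\}^{1/2},
\]
where estimators may be randomized.

\subsection{Properties and minimax rates}

We now state the main results, deferring proofs to the supplementary materials. The first shows why the problem is difficult.

\begin{proposition}\label{prop:rare}
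Fix $0<\chi<(1-\rho)/2$. Let $R=\{j:1\le n_{+j}\le n^\chi\}$, and let $Y^R$ be $Y$ with all columns outside $R$ set to zero. With high probability, $|O\setminus R|\le e^{-cu}|O|$ and no two species of $R$ share a sample. The laws of $Y^R$ under $\Sigma$ and under the identity matrix differ by at most $C/\log n$ in total variation. Consequently, if each $\hat\sigma_{jk}$ uses only columns $j$ and $k$ of $Y$, the maximal risk is at least $\rho/2-o(1)$ for both $L_{S_1}$ and $L_O$.
\end{proposition}

Proposition \ref{prop:rare} reflects the asymptotic independence of Gaussian extremes \citep{sibuya}. It covers pairwise likelihood methods, including the approximation of \citet{chakraborty} when its hyperparameters are held fixed. The next theorem shows that the few columns outside $R$ change the answer.

\begin{theorem}\label{thm:main}
Under the three assumptions above,
\begin{align*}
\text{(i)}\quad &c(\log n)^{-1/4}\le\mathcal R(L_{S_1})\le C(\log n)^{-1/4}\log\log n,\\
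\text{(ii)}\quad &c(\log n)^{-1/2}\le\mathcal R(L^+_{S_1})\le C(\log n)^{-1/2}(\log\log n)^2,\\
\text{(iii)}\quad &c(\log n)^{-1/2}\le\mathcal R(L_O)\le C(\log n)^{-1/2}(\log\log n)^{7/2}.
\end{align*}
The upper bounds are attained by estimators that use only $Y$, the covariates and $\rho$. The lower bounds hold even for one-factor matrices, $\sigma_{jk}=\lambda_j\lambda_k$ for $j\ne k$, and even if all coefficients are known.
\end{theorem}

Thus most correlations between species seen once can be learned, although these species never occur together. Their positive parts can be learned at essentially the square of the rate for the correlations themselves. Assuming a single factor improves the worst-case rates by at most iterated logarithms.

Theorem \ref{thm:main} also has a Bayesian consequence. Give $\Sigma$ any prior on $\mathcal C_p$ that is independent of the coefficients. For $S=S_1$ or $S=O$, the exact posterior mean minimizes the prior expectation of $L_S^2$, so this expectation is at most $\mathcal R(L_S)^2$. A posterior draw has twice that expected loss. Hence, on average over the prior, the exact posterior contracts at the upper rates in (i) and (iii).

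\subsection{Correlation structure}

\citet{stolf} suggest inferring latent communities of species from their correlations. In that setting the average guarantee can be replaced by one for every species.

\begin{theorem}\label{thm:block}
Let $\Omega$ be a fixed positive semidefinite $K\times K$ matrix with distinct rows and entries in $[-\rho,\rho]$. Suppose the $p$ species are divided into $K$ communities, each containing at least a fixed positive fraction of them. Suppose that $\sigma_{jl}=\Omega_{k(j)k(l)}$ for $j\ne l$, where $k(j)$ is the community of $j$. There is a procedure, using neither $K$ nor $\Omega$, that recovers the partition of $O$ exactly with probability tending to one.
\end{theorem}

The proof uses the fact that distinct rows of a positive semidefinite matrix have distinct positive parts. For general $\Sigma$ we need a quantitative form of this fact that does not depend on the rank. Write $\|X\|_Q=(E|X|^Q)^{1/Q}$.

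\begin{theorem}\label{thm:rigid}
Let $(a,w)$ be a pair of random vectors in the unit ball of a Euclidean space, let $(a',w')$ be an independent copy, and let $Q\ge2$ be an even integer. If
\[
\|\ip a{a'}_+-\ip w{a'}_+\|_Q\le\delta,\qquad \|\ip a{w'}_+-\ip w{w'}_+\|_Q\le\delta,
\]
then $\|\ip a{a'}-\ip w{w'}\|_Q\le10\,\delta^{Q/(2Q+2)}$.
\end{theorem}

No exponent larger than $1/2$ is possible, as one sees by letting $(a,w)$ equal $(-1,-1)$ or $(\delta^{1/2}/2,\delta^{1/2})$ with equal probabilities. \citet{liu} study completion of a positive semidefinite matrix from its positive entries, assuming known low rank and spanning conditions; see also \citet{bishop}. Theorem \ref{thm:rigid} needs no such conditions, but uses the inner products between the true and fitted vectors. Its proof relies on the positivity of products of inner products, as in bounds for spherical codes \citep{delsarte}.

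\subsection{Estimator and computation}\label{sec:est}

Set
\[
Q=2\lceil\log u\rceil,\quad \eta=u^{-2Q},\quad N=\lceil\eta^{-3}\rceil,\quad B=9\log(1/\eta),\quad c_0=\frac{(1-\rho)^{1/2}}3,\quad\rho'=\frac{1+\rho}2,
\]
so that $B$ is of order $(\log\log n)^2$. The estimator has two versions. The \emph{coarse} version covers all observed species and takes $s_*=u$ and $\delta=B/u$. The \emph{fine} version omits the rarest species and takes $n\bar\Phi(s_*)=\exp(QB^2)$ and $\delta=u^{-2}$. If any step below is undefined, the estimator returns the identity.

\medskip\noindent\emph{Step 1: layers.}
Let $T(s)=\{j:n_{+j}\ge n\bar\Phi(s)\}$, so that $T(u)=O$. Put $H=\lfloor s_*/B\rfloor$, $s_h=hs_*/H$ and $T_h=T(s_h)$ for $h=1,\dots,H$. Layer $h$ is \emph{low} if $s_h\le c_0u$, and \emph{high} otherwise. Let $\Xi$ be the set of multiples of $\delta$ in $[0,\rho']$. To a high layer $h$ and $\xi\in\Xi$ associate the layer $g=\max(1,\lfloor\xi h\rfloor)$. Then $g\le\rho'h$ and $|\xi s_h-s_g|\le2B$.

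\medskip\noindent\emph{Step 2: pairwise fits.}
For each unordered pair of observed species, maximize the bivariate probit likelihood over $(\alpha_j,\beta_j,\alpha_l,\beta_l,\sigma_{jl})\in n^{-3}\mathbb Z^{2q+3}$, with $|\sigma_{jl}|\le\rho$ and all other coordinates in $[-2u,2u]$. Call the fitted correlation $\tilde\sigma_{jl}$, and put $\tilde\sigma_{jj}=1$.

\medskip\noindent\emph{Step 3: comparisons.}
Let $i(j)$ be the first sample containing $j$. For each $(h,\xi)$ and for $j\in T_h$, $l\in T_g$, put $b_{jl}=y_{i(j),l}$ in the coarse version and $b_{jl}=\one(\tilde\sigma_{jl}>\xi)$ in the fine version. This is a guess of whether $\sigma_{jl}>\xi$. Its disagreement with a value $z$ is measured by
\[
\ell_\xi(b,z)=b(\xi-z_+)_++(1-b)(z_+-\xi)_+ .
\]

\noindent\emph{Step 4: codes.}
Draw a list $A$ of $N$ species independently and uniformly from $T_1$, and let $W=\tilde\Sigma_{AA}+2I$. Let $D=\lceil Q/\delta^2\rceil$. Draw a $D\times N$ matrix $\Gamma$ and vectors $\Gamma_j\in\R^D$, all with independent standard normal entries. Let $\lambda_j$ be the projection of $W^{-1/2}(\sigma_{kj})_{k\in A}$ on the unit ball. The \emph{code} of species $j$ is
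\[
a_j=D^{-1/2}\,\mathrm{sign}\{\Gamma\lambda_j+(1-\|\lambda_j\|^2)^{1/2}\Gamma_j\}\in\mathcal A=\{\pm D^{-1/2}\}^D .
\]
This combines the Nystr\"om approximation \citep{williams} with random hyperplane hashing \citep{charikar}. The product $\ip{a_j}{a_l}$ approximates $\kappa(\sigma_{jl})$, where $\kappa(z)=(2/\pi)\arcsin z$. The codes are unknown, and we estimate the code of $j\in T_h$ by a distribution $\Pi_{hj}$ on $\mathcal A$. In a low layer, $\Pi_{hj}$ is the point mass at the code computed with $\tilde\sigma_{kj}$ in place of $\sigma_{kj}$.

\medskip\noindent\emph{Step 5: linear programs.}
Write $\hat F_h=|T_h|^{-1}\sum_{j\in T_h}\Pi_{hj}$. For a distribution $F$ on $\mathcal A$, let
\[
d_F(a,a')=\Big\{\int|\ip az_+-\ip{a'}z_+|^Q\,F(dz)\Big\}^{1/Q}.
\]
For the high layers in increasing order, choose $(\Pi_{hj})_{j\in T_h}$ to minimize
\begin{equation}\label{eq:obj}
\max_{\xi\in\Xi}E\{\ell_{\kappa(\xi)}(b_{jl},\ip w{w'})^Q\}
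\end{equation}
subject to
\begin{equation}\label{eq:bal}
d_{\hat F_h}(a,a')^Q\le u\{d_{\hat F_1}(a,a')^Q+\eta\}\qquad(a,a'\in\mathcal A).
\end{equation}
In \eqref{eq:obj} the pairs $(j,w)$ and $(l,w')$ are independent, with $j$ uniform on $T_h$, $l$ uniform on $T_g$, $w\sim\Pi_{hj}$ and $w'\sim\Pi_{gl}$. Finally, draw $w_j\sim\Pi_{Hj}$ independently and set $\hat\sigma_{jk}=\kappa^{-1}(\ip{w_j}{w_k})$.

\medskip
Constraint \eqref{eq:bal} says that the fitted rare species, as a population, must resemble the common ones. It is this constraint that lets accuracy pass from one layer to the next.

\begin{theorem}\label{thm:est}
For either version, with high probability,
\[
\|\hat\sigma_{jk}-\sigma_{jk}\|_Q\le C\delta^{1/2},\qquad \|(\hat\sigma_{jk})_+-(\sigma_{jk})_+\|_Q\le C\delta,
\]
where the norms are over independent uniform choices of $j$ and $k$ from $T(s_*)$.
\end{theorem}

Given the earlier layers, \eqref{eq:obj} and \eqref{eq:bal} form a linear program. In the coarse version $|\mathcal A|=2^D=n^{o(1)}$, so all the grid searches and linear programs have size polynomial in $n$ and $|O|$. This version attains the upper bounds in Theorem \ref{thm:main}(i) and (ii). The fine version, needed only for (iii), is not of polynomial size.

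\section{Discussion}

We have shown that dependence among rare species can be learned in an infinite joint species distribution model, and that the information is carried by their co-occurrence with commoner species. This supports retaining rare species in the analysis. It also argues for computational methods that share information across pairs of species, as the exact posterior does.

The results have several limits. Outside the block model they concern averages, and do not certify any particular pair. The rates are logarithmic, and the lower bounds show that this is unavoidable. Our tuning constants were chosen for the proofs and require very large $n$, so the estimator establishes what is attainable and is not a practical recommendation. We have not evaluated it numerically. The argument also relies on the Gaussian latent variables, and on rarity being unrelated to a species' position in the correlation structure.

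Several questions remain. One is whether the iterated logarithms in Theorem \ref{thm:main} can be removed. Another concerns power-law prevalences, under which singletons make up a positive fraction of the observed species. A third is how to turn the layered construction into a posterior approximation that works at the sample sizes of current surveys.

\newpage
\section*{Supplementary materials}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}

\subsection{Preliminary lemmas}

Write
\[
t_j=-\alpha_j,\quad r_j=\|\beta_j\|,\quad t_{ij}=t_j-x_i^\top\beta_j,\quad \pi_{ij}=\bar\Phi(t_{ij}),\quad m_j=\sum_i\pi_{ij}.
\]
Then $y_{ij}=\one(\varepsilon_{ij}>t_{ij})$ and $|t_{ij}-t_j|\le r_j$. The variable $r_j$ has Gaussian tails and is independent of $t_j$. The standard normal density is $\phi$. For $t\ge0$ the hazard $\phi(t)/\bar\Phi(t)$ lies in $[t,t+1]$, so $\bar\Phi(t+z)\le e^{-tz}\bar\Phi(t)$ for $z\ge0$.

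The quantities $e^u$, $N$ and $1/\eta$ are $n^{o(1)}$. Also $u^{1/Q}\le e^{1/2}$ and $\eta^{1/Q}=u^{-2}\le\delta$. We often use Markov's inequality as follows: with high probability, each of $O(u^3)$ nonnegative variables is at most $u^6$ times its mean. The factor $u^6$ becomes a constant on taking $Q$th roots.

Let $f$ be the density of $t_j$. The quantile $z_p=-\Phi^{-1}\{\gamma/(\gamma+p)\}$ satisfies $z_p=\tau_p+o(1)$ and $\phi(z_p)\sim\gamma\tau_p/p$. With $\theta=-\mu_p/\tau_p^2$ we get $(\theta-1)\tau_p\to0$ and
\[
pf(t)=\{\gamma e^{-1/2}+o(1)\}\exp\{\theta t-t^2/(2\tau_p^2)\},
\]
where the $o(1)$ does not depend on $t$. The pointwise limit of this expression appears in \citet{stolf}. Since $u\le\tau_p$,
\begin{equation}\label{eq:dens}
pf(t)\le Ce^t\quad(t\in\R),\qquad pf(t)\ge ce^t\quad(|t|\le2u).
\end{equation}
Define $T^-(s)=\{j:t_j+r_j\le s-1\}$ and $T^+(s)=\{j:t_j-r_j\le s+2\}$. Each of these sets includes the species independently and with equal probabilities, whatever $\Sigma$ is.

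\begin{lemma}\label{lem:layers}
Let $B\le s\le u$.
\begin{enumerate}
\item[(i)] With probability at least $1-Ce^{-s}$, we have $T^-(s)\subset T(s)\subset T^+(s)$, and the three sets have sizes between $ce^s$ and $Ce^s$.
\item[(ii)] $E\sum_{j\in T^+(s)}\exp\{(|t_j-s|+r_j)/2\}\le Ce^s$.
\item[(iii)] With high probability, $r_j\le u^{3/4}$ and $t_j\ge-u^{3/4}$ for all $j\in T^+(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:dens}, the sizes of $T^\pm(s)$ are binomial with means of order $e^s$, and Chebyshev's inequality applies. If $j\in T^-(s)$, then $m_j\ge e^{s-1}n\bar\Phi(s)\ge e^{s-1}$. By Chernoff's inequality, $j\notin T(s)$ then has conditional probability at most $\exp(-e^{s-1}/8)$. If $z=t_j-r_j-s>2$, Markov's inequality bounds the conditional probability of $j\in T(s)$ by $e^{-sz}$. Hence
\[
E|T(s)\setminus T^+(s)|\le C\int_2^\infty e^{s+z-sz}\,dz\le Ce^{-s},
\]
and (i) follows. For (ii), substitute $z=s+2+r_j-t_j\ge0$ to obtain the bound $Ce^sE\int_0^\infty e^{2r_j-z/2}\,dz$. The expected number of exceptions to (iii) is at most $Ce^uE\{e^{r_j}\one(r_j>u^{3/4})\}+C\exp(-u^{3/4})$.
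\end{proof}

We use (i) at $O(u)$ values of $s$, so it holds at all of them with high probability. By (i) and (iii), each $j\in T(s)$ then has $-2u^{3/4}\le t_{ij}\le s+3u^{3/4}$ for all $i$.

Call species $j$ \emph{borderline} if $e^{-2}\le m_j\le1$ and $u/2\le t_{ij}\le3u/2$ for all $i$.

\begin{lemma}\label{lem:counts}
For $k\ge1$, the expected number of species with $1\le n_{+j}\le k$ is at most $Ce^uu^{-1}\log(2k)$. The expected number of borderline species is at least $ce^u/u$. In particular, $E|S_1|$ is of order $e^u/u$.
\end{lemma}

\begin{proof}
Given the coefficients, Markov's and Chernoff's inequalities give
\[
\pr(1\le n_{+j}\le k)\le\min(m_j,1,8k/m_j).
\]
Since $m_j\le e^{-u(t_j-r_j-u)}$ for $t_j\ge u+r_j$, the species with $r_j>u/8$ contribute at most $Ce^uE\{e^{r_j}\one(r_j>u/8)\}=o(1)$.

Now fix $\beta_j$ with $r_j\le u/8$. Let $t^*$ be the value of $t_j$ at which $m_j=1$, so that $|t^*-u|\le r_j$, and put $z=t_j-t^*$. The range $z<-u/4$ contributes at most $Ce^{3u/4}$. For $z\ge-u/4$ all $t_{ij}$ are at least $u/2$, so $\log m_j$ decreases in $z$ at rate at least $u/2$. This range contributes at most
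\[
Ce^u\int e^z\min(e^{-uz/2},1,8ke^{uz/2})\,dz\le Ce^uu^{-1}\log(2k).
\]
For $0\le z\le1/u$ the rate is at most $2u$, so $j$ is borderline. The lower bound in \eqref{eq:dens} gives the second claim. A borderline species is a singleton with conditional probability at least $m_j\prod_i(1-\pi_{ij})\ge c$.
\end{proof}

Let $G(t,t',\sigma)$ be the probability that standard normal variables with correlation $\sigma$ exceed $t$ and $t'$, respectively. By \citet{plackett},
\begin{equation}\label{eq:plackett}
\frac{\partial G}{\partial\sigma}=\frac{\phi(t)}{(1-\sigma^2)^{1/2}}\,\phi\Big\{\frac{t'-\sigma t}{(1-\sigma^2)^{1/2}}\Big\}.
\end{equation}
For a pair $(j,l)$, let $P_i$ be the law of $(y_{ij},y_{il})$ given the coefficients, and let $\tilde P_i$ be the law fitted in Step 2. Put $\mathcal H_i^2=\sum_y\{P_i(y)^{1/2}-\tilde P_i(y)^{1/2}\}^2$.

\begin{lemma}\label{lem:pairs}
With high probability, $\sum_i\mathcal H_i^2\le C\log n$ for all pairs of observed species, and $|\tilde\sigma_{jl}-\sigma_{jl}|\le n^{-1/4}$ for all $j,l\in T(c_0u)$.
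\end{lemma}

\begin{proof}
Condition on coefficients satisfying Lemma \ref{lem:layers}(iii) and $|T^+(u)|\le Ce^u$, and fix a pair in $T^+(u)$. Round its parameter towards zero to a grid point $\theta_0$. Cell probabilities are Lipschitz in the parameter. Rounding therefore changes the law of the two columns by at most $Cn^{-2}$ in total variation, and the squared Hellinger distances it creates sum to at most $Cn^{-2}$.

Under $\theta_0$, apply Markov's inequality to the square root of the likelihood ratio. A grid point at summed squared Hellinger distance $v$ from $\theta_0$ has likelihood at least that of $\theta_0$ with probability at most $e^{-v/2}$. There are at most $n^C$ grid points and $n^{o(1)}$ pairs, so a union bound gives the first claim.

Some $i$ then has $\mathcal H_i\le n^{-1/2+o(1)}$. Changing a threshold alters $G$ by at most the change in the corresponding marginal probability. Therefore
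\[
|G(t_{ij},t_{il},\tilde\sigma_{jl})-G(t_{ij},t_{il},\sigma_{jl})|\le n^{-1/2+o(1)}.
\]
For $j,l\in T(c_0u)$ and $|\sigma|\le\rho$, the derivative \eqref{eq:plackett} is at least
\[
c\exp[-(t_{ij}^2+t_{il}^2)/\{2(1-\rho)\}]\ge n^{-2/9-o(1)}.
\]
Since $1/2-2/9>1/4$, the second claim follows.
\end{proof}

Finally, for $j\in O$, $l\ne j$ and $i=i(j)$, write
\begin{equation}\label{eq:first}
\varepsilon_{il}=\sigma_{jl}t_{ij}+e_{jl},\qquad e_{jl}=\sigma_{jl}(\varepsilon_{ij}-t_{ij})+(\varepsilon_{il}-\sigma_{jl}\varepsilon_{ij}).
\end{equation}
Given the coefficients and column $j$, the first bracket is a normal overshoot. The second is an independent centred normal variable with variance at most one. Hence $|e_{jl}|$ is conditionally stochastically dominated by $(-t_{ij})_++|Z|+|Z'|$, with $Z,Z'$ independent standard normal variables.

\subsection{Proof of Proposition \ref{prop:rare}}

Choose $b,b'\in(0,1)$ with $(1+\rho)/2<b^2<1-\chi<b'^2$. Since $n\bar\Phi(bu)=n^{1-b^2+o(1)}$, and likewise for $b'$, we have $T(bu)\subset O\setminus R\subset T(b'u)$. Lemma \ref{lem:layers} gives the bound on $|O\setminus R|$. It also shows that, with high probability, $R\subset J=T^+(u)\setminus T^-(bu)$.

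Condition on coefficients for which $|J|\le Ce^u$ and Lemma \ref{lem:layers}(iii) holds. Every $j\in J$ has $t_{ij}\ge t=bu-3u^{3/4}$. For distinct $j,k\in J$,
\[
\pr(y_{ij}=y_{ik}=1)\le\pr(\varepsilon_{ij}+\varepsilon_{ik}>2t)\le e^{-t^2/(1+\rho)}\le n^{-1-c}.
\]
So two species of $J$ share a sample with probability at most $|J|^2n^{-c}$. Moreover, $j$ is the only member of $J$ in sample $i$ with probability $\pi_{ij}+O(|J|n^{-1-c})$, under both $\Sigma$ and $I$. The two laws of a row restricted to $J$ thus differ by at most $C|J|^2n^{-1-c}$ in total variation. The rows are conditionally independent, and $Y^R$ is a function of the columns in $J$ when $R\subset J$. This proves the total variation bound.

Under $I$ the columns of $Y$ are independent and identically distributed. Hence, for a fixed set $J_0$ of at least $p/2$ species, $|S_1\cap J_0|$ is binomial. Its mean does not depend on $\Sigma$. The total variation bound and Lemma \ref{lem:counts} show that, for every $\Sigma$, with high probability
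\begin{equation}\label{eq:conc}
\big||S_1\cap J_0|-E|S_1\cap J_0|\big|\le u^{-1}E|S_1\cap J_0|.
\end{equation}

For the last claim, compare $I$ with the matrix whose off-diagonal entries all equal $\rho$. We may truncate the estimates to $[0,\rho]$. On $S=R$ or $S=S_1$, a pairwise estimator is a function of $Y^R$. Its losses at the two matrices sum to at least $\rho(1-1/|S|)^{1/2}$, so one of the two risks is at least $\rho/2-o(1)$. Finally, $L_O\ge(|R|/|O|)L_R$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Upper bounds.} We use Theorem \ref{thm:est}, which is proved below. Losses are bounded, so events of probability $C/\log n$ do not affect the claimed rates.

For $S\subset O$, H\"older's inequality bounds $L_S$ by $(|O|/|S|)^{2/Q}$ times the $L^Q$ error over $O\times O$. The same holds for $L_S^+$. By Lemma \ref{lem:layers} and \eqref{eq:conc}, $|O|/|S_1|\le Cu$ with high probability. The coarse version thus gives $L_{S_1}\le C(B/u)^{1/2}$ and $L^+_{S_1}\le CB/u$, proving the upper bounds in (i) and (ii).

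For (iii), use the fine version on its set $T(s_*)\times T(s_*)$, and the coarse version on the other pairs. With high probability the latter form a fraction at most $X=Ce^{-u}|O\setminus T(s_*)|$ of $O\times O$, and
\[
L_O^2\le Cu^{-2}+CX^{1-2/Q}B/u .
\]
Lemma \ref{lem:counts} gives $E(X)\le CQB^2/u$. By Jensen's inequality, $E(L_O^2)\le CQB^3/u^2$, and $QB^3$ is of order $(\log\log n)^7$.

\medskip\noindent\emph{Lower bounds.}
Let $\varepsilon_{ij}=\lambda_jZ_i+(1-\lambda_j^2)^{1/2}Z_{ij}$, with all $Z_i$ and $Z_{ij}$ independent standard normal variables. Put $\lambda_j=\lambda^\circ$ on a fixed set $J_0$ of $\lceil p/2\rceil$ species. Draw the other loadings independently and uniformly from $\{\lambda',\lambda''\}$. We consider two cases:
\[
\text{(A)}\ \ \lambda^\circ=-\rho^{1/2},\ \lambda'=u^{-1/2},\ \lambda''=2u^{-1/2};\qquad
\text{(B)}\ \ \lambda^\circ=\lambda'=\rho^{1/2},\ \lambda''=\rho^{1/2}-1/u .
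\]
In both, $\Sigma\in\mathcal C_p$.

Fix $j\notin J_0$, and condition on all coefficients and all other loadings. Let $P'$ and $P''$ be the laws of $Y$ for the two values of $\lambda_j$, and put
\[
o_j=\sum_{Y:\,j\in S_1}\min\{P'(Y),P''(Y)\}.
\]
Let $f_i'$ and $f_i''$ be the two conditional probabilities of $y_{ij}=1$ given the rest of row $i$. The law of the rest of the row does not depend on $\lambda_j$, and $E(f_i')=E(f_i'')=\pi_{ij}$. Thus $E\min(1-f_i',1-f_i'')\ge1-2\pi_{ij}$. For borderline $j$, independence of the rows gives
\[
o_j\ge\sum_iE\{\min(f_i',f_i'')\}\prod_{i'\ne i}(1-2\pi_{i'j})\ge c\sum_iE\min(f_i',f_i'').
\]
Given $y_{ij}=1$, we have $\varepsilon_{ij}\in[u/2,2u]$ with probability tending to one. Given $\varepsilon_{ij}$, the law of $Z_i$ is $N(\lambda_j\varepsilon_{ij},1-\lambda_j^2)$.

In case (B), these two normal laws have means differing by at most two and variances in $[1-\rho,1]$. Their overlap is therefore at least $c$. The rest of the row is generated from $Z_i$ by the same kernel under both laws, which cannot decrease the overlap. Hence $E\min(f_i',f_i'')\ge c\pi_{ij}$.

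In case (A), given $y_{ij}=1$, we have $0\le Z_i\le5u^{1/2}$ with probability at least $1/2$ under both laws. Then $\lambda_lZ_i\le10$ for every $l$. Keeping only the outcome in which the rest of the row is zero gives
\[
E\min(f_i',f_i'')\ge\frac{\pi_{ij}}2\prod_{l\ne j}\pr(|Z_{il}|\le t_l-r_l-10\mid t_l,r_l).
\]
The product is independent of $(\alpha_j,\beta_j)$. By \eqref{eq:dens}, its mean is at least $(1-C/p)^p\ge c$.

In both cases Lemma \ref{lem:counts} now gives
\begin{equation}\label{eq:overlap}
\sum_{j\notin J_0}E(o_j)\ge ce^u/u .
\end{equation}
Let $\mathcal E$ be the event that \eqref{eq:conc} holds both for $J_0$ and for the set of all species, that $|O|\le Ce^u$, and that $|O\cap J_0|\ge ce^u$. It depends only on $Y$. It holds with high probability, the last condition because $T^-(u)\cap J_0$ has binomial size. By \eqref{eq:conc}, $E(|S_1|\one_{\mathcal E})\ge\{1-o(1)\}E|S_1|$, so $E(|S_1|\one_{\mathcal E^c})=o(e^u/u)$. A minimum is at most an average. Hence \eqref{eq:overlap} remains true when each $o_j$ is restricted to $Y\in\mathcal E$.

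For $S=S_1$ or $S=O$,
\[
L_S^2\ge\frac{\one_{\mathcal E}}{|S|^2}\sum_{j\in S_1\setminus J_0}\ \sum_{k\in S\cap J_0}(\hat\sigma_{jk}-\lambda^\circ\lambda_j)^2 .
\]
Average the $j$th term over $\lambda_j$, and use $(z-a)^2+(z-b)^2\ge(a-b)^2/2$. The Bayes expectation of $L_S^2$ is at least
\[
c(\lambda'-\lambda'')^2\,\frac{e^u}u\,\min_{Y\in\mathcal E}\frac{|S\cap J_0|}{|S|^2}.
\]
This holds even if the estimator knows the coefficients, since we conditioned on them. In case (A) the bound is $c/u$ for $S_1$ and $c/u^2$ for $O$, proving (i) and (iii). In case (B) all correlations are positive. The same argument applied to $(\hat\sigma_{jk})_+$ gives $c/u^2$ for $S_1$, proving (ii). \qed

\subsection{Proof of Theorem \ref{thm:block}}

Take the layers of the coarse version. For $j\in O$, let $\hat t_j$ be the least $s_h$ with $j\in T_h$. The following statements hold simultaneously with probability tending to one.

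By Lemma \ref{lem:layers}, $t_{ij}=\hat t_j+O(u^{3/4})$ for all $i$ and all $j\in O$. By \eqref{eq:first} and a union bound over the $Ce^{2u}$ pairs in $T^+(u)$,
\begin{equation}\label{eq:unif}
\varepsilon_{i(j),l}-t_{i(j),l}=\sigma_{jl}\hat t_j-\hat t_l+O(u^{3/4})\qquad(j,l\in O,\ j\ne l).
\end{equation}
By \eqref{eq:dens}, for every integer $s\in[B,\rho u]$, every community has a member with $t_l\in[s,s+1]$. These members are observed, by Lemma \ref{lem:layers}.

Among the species in low layers, join $j$ and $j'$ if $|\tilde\sigma_{jl}-\tilde\sigma_{j'l}|\le2n^{-1/4}$ for all other such species $l$. By Lemma \ref{lem:pairs} this recovers their communities, and hence $K$. It also gives $\Omega$ to within $n^{-1/4}$.

Process the remaining species in increasing order of $\hat t_j$. For each community $k$, compute
\[
v_{jk}=\hat t_j^{-1}\max\{\hat t_l:\ l\in O,\ k(l)=k,\ \hat t_l\le\rho'\hat t_j,\ y_{i(j),l}=1\},
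\]
with an empty maximum equal to zero. By induction the labels needed here are known. By \eqref{eq:unif} and the members found above, $v_{jk}=(\Omega_{k(j)k})_++O(u^{-1/4})$. Assign $j$ to the community whose estimated row has positive part nearest to $(v_{jk})_k$.

This assignment is correct provided distinct rows of $\Omega$ have distinct positive parts. If rows $k$ and $k'$ have the same positive part, then $\Omega_{kk}=(\Omega_{kk'})_+=\Omega_{k'k'}$. If this value is positive, the two Gram vectors coincide. If it is zero, they both vanish. In either case the rows are equal. \qed

\subsection{Proof of Theorem \ref{thm:rigid}}

Put $z_1=\ip a{a'}$, $z_2=\ip w{a'}$, $z_3=\ip a{w'}$ and $z_4=\ip w{w'}$. Let $\omega\le1$ be the range of their four positive parts. The assumptions, and symmetry between the two copies, give $\|\omega\|_Q\le3\delta$. With $d=a-w$ and $d'=a'-w'$, define
\[
\Delta=\ip d{d'}=z_1-z_2-z_3+z_4,\qquad U=\ip{a+w}{a'+w'}=z_1+z_2+z_3+z_4 .
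\]
By independence,
\begin{equation}\label{eq:schur}
E(\Delta^QU)=\big\|E\{d^{\otimes Q}\otimes(a+w)\}\big\|^2\ge0 .
\end{equation}
Also $|\Delta|+U=2\max(z_1+z_4,z_2+z_3)\le4$. If all four $z_k$ are positive, then $|\Delta|\le2\omega$. Otherwise all four are at most $\omega$, and $|\Delta|+U\le4\omega$. Since $Q$ is even, \eqref{eq:schur} gives
\[
E|\Delta|^{Q+1}\le E\{\Delta^Q(|\Delta|+U)\}\le4E(2\omega)^Q+4E(\omega\Delta^Q).
\]
Considering whether $|\Delta|\ge8\omega$ shows that $4\omega\Delta^Q\le|\Delta|^{Q+1}/2+4(8\omega)^Q$. Hence $E|\Delta|^{Q+1}\le16(24\delta)^Q$, and $\|\Delta\|_Q\le24\,\delta^{Q/(Q+1)}$.

By the Cauchy--Schwarz inequality,
\[
E\ip d{a'}^Q=\ip{E(d^{\otimes Q})}{E(a^{\otimes Q})}\le\|E(d^{\otimes Q})\|=\{E(\Delta^Q)\}^{1/2}.
\]
The same bound holds for $E\ip w{d'}^Q$. As $z_1-z_4=\ip d{a'}+\ip w{d'}$, we obtain $\|z_1-z_4\|_Q\le2\|\Delta\|_Q^{1/2}\le10\,\delta^{Q/(2Q+2)}$. \qed

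\subsection{Proof of Theorem \ref{thm:est}}

We start with two lemmas, on the comparisons of Step 3 and the codes of Step 4. Unless stated otherwise, norms are over independent uniform $j\in T_h$ and $l\in T_g$. We write $T_h^\pm=T^\pm(s_h)$.

\begin{lemma}\label{lem:bits}
With high probability, $\|\ell_\xi(b_{jl},\sigma_{jl})\|_Q\le C\delta$ for every high layer $h$ and every $\xi\in\Xi$, with $g$ as in Step 1.
\end{lemma}

\begin{proof}
The loss is at most one, so we may ignore a fraction $\eta$ of the pairs. In particular we ignore the pairs with $j=l$.

In the coarse version, $b_{jl}$ records the sign of $\varepsilon_{il}-t_{il}$ at $i=i(j)$. By \eqref{eq:first}, this quantity differs from $(\sigma_{jl}-\xi)s_h$ by at most
\[
X_{jl}=|t_j-s_h|+r_j+|t_l-s_g|+r_l+2B+|e_{jl}|.
\]
Hence $\ell_\xi(b_{jl},\sigma_{jl})\le X_{jl}/s_h\le X_{jl}/(c_0u)$. Note that $(-t_{ij})_+\le|t_j-s_h|+r_j$ and $Q\le B$. Lemma \ref{lem:layers}(ii) and independence of the coefficients across species give
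\[
E\sum_{j\in T_h^+\cap O}\ \sum_{l\in T_g^+,\,l\ne j}X_{jl}^Q\le e^{s_h+s_g}(CB)^Q .
\]
Markov's inequality and Lemma \ref{lem:layers}(i) finish this case.

In the fine version, the same lemma lets us restrict attention to pairs with $|t_j-s_h|+r_j\le B$ and $|t_l-s_g|+r_l\le B$. Indeed, with high probability the others form a fraction at most $Cu^6e^{-B/2}\le\eta$. By Chernoff's inequality and a union bound over $T^+(u)$, every $j\in T(s_*)$ has $m_j\ge\exp(QB^2)/2$ with high probability. Lemma \ref{lem:pairs} then provides, for each pair, a sample $i$ with
\[
\mathcal H_i^2\le\zeta^2\pi_{ij},\qquad \zeta=Cu\exp(-QB^2/2).
\]
Put $t=t_{ij}$ and $t'=t_{il}$, so that $0\le t'\le t$.

The square roots of the true and fitted probabilities of any event differ by at most $\mathcal H_i$. So both marginal probabilities of presence are fitted with relative error at most $3\zeta$. The probability of joint presence is fitted with error at most $3\zeta\pi_{ij}$. The normal hazard is bounded below on $[-1,\infty)$, so $t'$ is fitted with error at most $C\zeta$.

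Replacing the fitted value of $t$ by the true one changes $G$ by at most $3\zeta\pi_{ij}$. Doing so next for $t'$ changes it by at most $C\zeta\pi_{ij}$, because the conditional density of one latent variable given the other is bounded. Thus
\[
|G(t,t',\tilde\sigma_{jl})-G(t,t',\sigma_{jl})|\le C\zeta\pi_{ij}.
\]
Suppose $\ell_\xi(b_{jl},\sigma_{jl})>u^{-2}$. Then an interval of length $u^{-2}$ with endpoint $\xi$ lies between $\sigma_{jl}$ and $\tilde\sigma_{jl}$. For $\sigma$ in this interval $|t'-\sigma t|\le5B$, so \eqref{eq:plackett} is at least $\pi_{ij}e^{-CB^2}$. This gives $u^{-2}e^{-CB^2}\le C\zeta$, which is false for large $n$.
\end{proof}

Let $F_h$ be the empirical distribution of the true codes $a_j$, $j\in T_h$.

\begin{lemma}\label{lem:codes}
Let $\mathcal F$ be a nonrandom family of at most $\exp(u^5)$ functions from $\mathcal A$ to $[0,1]$. With high probability:
\begin{enumerate}
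\item[(i)] the codes computed in the low layers equal the true codes;
\item[(ii)] $\|\ip{a_j}{a_l}-\kappa(\sigma_{jl})\|_Q\le C\delta$ for all layers $h$ and $g$;
\item[(iii)] $\int\varphi\,dF_h\le C(\int\varphi\,dF_g+\eta)$ for all layers $h$ and $g$ and all $\varphi\in\mathcal F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma_{jl}=v_j^\top v_l$ with unit vectors $v_j$, and let $V$ have columns $v_k$, $k\in A$. By Lemma \ref{lem:pairs},
\[
V^\top V+I\preceq W\preceq V^\top V+3I .
\]
Hence $\|W^{-1/2}V^\top\|\le1$ and $\lambda_j=W^{-1/2}V^\top v_j$.

(i) In a low layer the computed $\lambda_j$ has error at most $N^{1/2}n^{-1/4}$. The unit vector $(\lambda_j,(1-\|\lambda_j\|^2)^{1/2})$ therefore has error at most $n^{-1/9}$. A Gaussian hyperplane separates two unit vectors with probability at most their distance. A union bound over the $CDe^u$ signs proves (i).

(ii) Let $M_S$ be the average of $v_jv_j^\top$ over a set or list $S$, and let $M$ be the average over all $p$ species. If $T$ is one of the sets $T_h^\pm$, its mean size $m$ is at least $c\eta^{-9}$, and
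\[
E\Big\|m^{-1}\sum_{j\in T}v_jv_j^\top-M\Big\|_F^2\le1/m .
\]
Likewise $\|M_A-M_{T_1}\|_F^2$ has conditional mean at most $1/N$. With high probability all these norms are at most $\eta$. Lemma \ref{lem:layers}(i) then gives $M_{T_h}\preceq C(M+\eta I)$ and $M\preceq CM_{T_1}+\eta I$. Therefore $M_{T_h}\preceq C(M_A+\eta I)$.

Now $\sigma_{jl}-\lambda_j^\top\lambda_l=v_j^\top Uv_l$, where $U=I-VW^{-1}V^\top$. We have $\|U\|\le1$ and
\[
\|V^\top U\|=\|(W-V^\top V)W^{-1}V^\top\|\le3 .
\]
For every $l$, the average of $(v_j^\top Uv_l)^2$ over $j\in T_h$ is thus at most $C(9/N+\eta)\le C\eta$. We also have
\begin{equation}\label{eq:lip}
|\kappa(z)-\kappa(z')|\le C|z-z'|\qquad(|z|\le\rho',\ |z'|\le1).
\end{equation}
It follows that $\kappa(\sigma_{jl})-\kappa(\lambda_j^\top\lambda_l)$, which is bounded by two, has $L^Q$ norm at most $C\eta^{1/Q}\le C\delta$ off the diagonal.

Given the data and $A$, the product $\ip{a_j}{a_l}$ for $j\ne l$ is an average of $D$ independent signs with mean $\kappa(\lambda_j^\top\lambda_l)$. By Hoeffding's inequality its $Q$th central moment is at most $(CQ/D)^{Q/2}\le(C\delta)^Q$. There is no error when $j=l$. Markov's inequality proves (ii).

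(iii) Condition on $\Gamma$ and the $\Gamma_j$. Fix a list $A\in\{1,\dots,p\}^N$ and one of the at most $(3n^3)^{N^2}$ possible positive definite values of $W$. The codes are then nonrandom. For $T$ and $m$ as above and $\varphi\in\mathcal F$, the sum
\[
\sum_{j\notin A}\one(j\in T)\varphi(a_j)
\]
has independent terms and is independent of the event $A\subset T_1^+$. By Bernstein's inequality, it deviates from its mean by more than $m\eta$ with probability at most $2\exp(-c\eta^{-7})$.

Take a union bound over $T$, $\varphi$, $W$ and the lists $A$, weighting each list by $\pr(A\subset T_1^+)$. These weights sum to $E|T_1^+|^N\le(Ce^{2B}+N)^N$. The logarithm of the total multiplicity is at most $C(NB+N^2\log n+u^5)=o(\eta^{-7})$.

Hence, with high probability, for the realized $A$ and $W$, each $m^{-1}\sum_{j\in T}\varphi(a_j)$ is within $\eta+2N/m\le2\eta$ of $p^{-1}\sum_j\varphi(a_j)$. Apply this to $T_h^+$ and $T_g^-$, and use Lemma \ref{lem:layers}(i).
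\end{proof}

We now prove the theorem. For $z,z'\in[-1,1]$, let $\underline z$ and $\overline z$ be the smaller and larger of $z_+$ and $z'_+$. Define
\[
\psi_\xi(z,z')=[\min\{\overline z-\kappa(\xi),\ \kappa(\xi)-\underline z\}]_+ ,
\]
the margin by which the two values lie on opposite sides of $\kappa(\xi)$. For either value of $b$,
\begin{equation}\label{eq:straddle}
\psi_\xi(z,z')\le\ell_{\kappa(\xi)}(b,z)+\ell_{\kappa(\xi)}(b,z').
\end{equation}
We also claim that
\begin{equation}\label{eq:recon}
|z_+-z'_+|\le C\Big[\delta+\max_{\xi\in\Xi}\psi_\xi(z,z')+\{z-\kappa(\rho)\}_+\Big].
\end{equation}
Put $c_1=\{\kappa(\rho')-\kappa(\rho)\}/2$. The claim is immediate if $z>\kappa(\rho)+c_1$. Otherwise the interval from $\underline z$ to $\min\{\overline z,\kappa(\rho')\}$ has length at least $c_1(\overline z-\underline z)$. Its midpoint is within $C\delta$ of some $\kappa(\xi)$, which proves \eqref{eq:recon}.

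Let $\mathcal F$ consist of the functions $|\ip a\cdot_+-\ip{a'}\cdot_+|^Q$ and $\psi_\xi(\ip a\cdot,\ip{a'}\cdot)^Q$, for $a,a'\in\mathcal A$ and $\xi\in\Xi$. Since $D\le Qu^4+1$, there are at most $\exp(u^5)$ of them. We work on the events of Lemmas \ref{lem:bits} and \ref{lem:codes}. There $\hat F_1=F_1$, and the point masses at the true codes satisfy \eqref{eq:bal}. By Lemma \ref{lem:codes}(iii) and \eqref{eq:bal}, every high layer has
\begin{equation}\label{eq:dom}
d_{F_h}\le C(d_{F_1}+\delta),\qquad d_{\hat F_h}\le C(d_{F_1}+\delta).
\end{equation}

Define $\err_h=\|d_{F_1}(a_j,w)\|_Q$, with $j$ uniform on $T_h$ and $w\sim\Pi_{hj}$. It is zero for low layers. Fix a high layer $h$ and put
\[
\bar e=\delta+\max_{g\le\rho'h}\err_g .
\]
We show that $\err_h\le C\bar e$. Fix $\xi$, take $(j,w)$ and $(l,w')$ as in \eqref{eq:obj}, and abbreviate $\ell(z)=\ell_{\kappa(\xi)}(b_{jl},z)$. This function is 1-Lipschitz in $z_+$. Lemma \ref{lem:bits}, Lemma \ref{lem:codes}(ii) and \eqref{eq:lip} give $\|\ell(\ip{a_j}{a_l})\|_Q\le C\delta$. By the first inequality in \eqref{eq:dom},
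\[
\|\ell(\ip{a_j}{w'})\|_Q\le C\delta+\|d_{F_h}(a_l,w')\|_Q\le C\bar e .
\]
This holds for every $\xi$, and the true codes are feasible. The minimizer of \eqref{eq:obj} therefore has $\|\ell(\ip w{w'})\|_Q\le C\bar e$. By the second inequality in \eqref{eq:dom},
\[
\|\ell(\ip w{a_l})\|_Q\le C\bar e+\|d_{\hat F_h}(a_l,w')\|_Q\le C\bar e .
\]
Then \eqref{eq:straddle} gives
\[
\|\psi_\xi(\ip{a_j}{a_l},\ip w{a_l})\|_Q\le C\bar e .
\]
Apply Lemma \ref{lem:codes}(iii) for each fixed $(j,w)$. The last bound remains true, with a larger constant, when $l$ is uniform on $T_1$.

The distribution of $l$ no longer depends on $\xi$, so taking the maximum over $\xi$ inside the norm costs only a factor $|\Xi|^{1/Q}\le C$. By Lemma \ref{lem:codes}(ii), $\{\ip{a_j}{a_l}-\kappa(\rho)\}_+$ has norm at most $C\delta$, the diagonal having probability at most $\eta$. Now \eqref{eq:recon} yields $\err_h\le C\bar e$.

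Each use of this recursion multiplies $s_h$ by at most $\rho'$. After at most $\lceil\log c_0/\log\rho'\rceil$ uses, all the layers reached are low. This number does not depend on $n$, so $\err_H\le C\delta$.

Finally, take $a=a_j$ and $w\sim\Pi_{Hj}$, with $j$ uniform on $T_H$, and let $(a',w')$ be an independent copy. By \eqref{eq:dom}, the assumptions of Theorem \ref{thm:rigid} hold with $C\delta$ in place of $\delta$. Since $\delta^{-1/(2Q+2)}\le u^{1/Q}\le C$, that theorem and the triangle inequality give, respectively,
\[
\|\ip a{a'}-\ip w{w'}\|_Q\le C\delta^{1/2},\qquad \|\ip a{a'}_+-\ip w{w'}_+\|_Q\le C\delta .
\]
Lemma \ref{lem:codes}(ii) lets us replace $\ip a{a'}$ by $\kappa(\sigma_{jk})$. The map $\kappa^{-1}$ is Lipschitz and commutes with taking positive parts. For $j\ne k$ the final draws $w_j$ and $w_k$ are independent, and for $j=k$ there is no error. Markov's inequality over these draws completes the proof. \qed

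\end{document}
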